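\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ed}{\mathrm{ed}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mypara}[1]{\smallskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Interface Simulation Distances over Faulty FIFO Channels:\\
Approximation and Complete Contracts\\ for Deterministic Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limit-average interface simulation distance measures how often an
implementation departs from its specification. We study it for networks of
finite components, of arbitrary topology, that communicate over unbounded
FIFO channels. An adversary inserts and deletes messages at a long-run rate
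of at most $\eta$, where messages still in transit count as deleted. We
assume that only output errors are tolerated and that the specification,
extended with these errors, is deterministic. Although such networks are
Turing powerful, we show that the distance can be computed to any precision,
given an arbitrarily small slack in $\eta$. If $\eta>0$ and the components
may idle, no slack is needed. We also give a sound and complete proof rule
that examines one component at a time. The exact threshold problem is
undecidable, and at $\eta=0$ the distance cannot be approximated without
slack. As a by-product, the least normalized edit distance in a system of
Post correspondence equations is computable to any precision. Two case
studies illustrate the results.
\end{abstract}

\section{Introduction}

An interface describes the inputs that a component accepts and the outputs
that it may produce~\cite{AH01}. \v{C}ern\'y, Chmel\'ik, Henzinger and
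Radhakrishna~\cite{CCHR12} replaced boolean refinement of interfaces by a
distance. An error model puts a price on each mismatch, and the distance is
the long-run price per round that an adversary can force. Both of their case
studies ask how well a protocol works over an unreliable medium. In both,
the medium is a finite automaton that runs in lockstep with the protocol.
Other notions of composition are left for future work.

The standard model of an asynchronous medium is a collection of unbounded
FIFO channels. Here the designer faces an awkward choice. If the channels
are perfect, the network can simulate a Turing machine~\cite{BZ83}. If they
may insert and lose messages without restriction, every receive operation is
always possible, and the channels convey nothing~\cite{CFP96}. The natural
question lies in between: \emph{how far can the network be driven from its
specification by one fault in a thousand steps?} We show that this question
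has an algorithmic answer, for every communication topology.

Consider a sender that emits the stream $0101\ldots$, a chain of relays, and
a receiver that raises an alarm whenever it sees the same bit twice in a
row. The specification forbids alarms. To bound their frequency, give each
word a price, namely its number of repeated bits. The sender produces words
of price zero, a relay passes on the price that it receives, and the receiver
raises as many alarms as the price of its input. One fault changes the price
by at most one. Hence the alarm rate is at most the fault rate. This argument
inspects neither the product of the components nor the contents of the
channels. One would expect arguments of this kind to be incomplete, since
they ignore how the orders of messages on different channels constrain one
another. We prove that they are complete.

Our setting is as follows. Faults are insertions and deletions of single
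messages. They may come in bursts, and only their long-run rate $\eta$ is
bounded. Messages still in transit are counted as lost, which makes no
difference when the backlog is bounded or sublinear. As in the case studies
of~\cite{CCHR12}, the error model applies to outputs only. We require the
specification extended with the error model to be deterministic. The
components themselves may be nondeterministic.

We establish three properties of the distance in this setting. The first is
a \emph{reordering} theorem. Take loops of the individual components such
that, on each channel, the words sent equal the words received as multisets.
Different channels may demand incompatible orders of these loops.
Nevertheless, the loops can be scheduled so that all channels are satisfied
with a vanishing rate of faults. The second is a \emph{composition} theorem.
For each choice of recurrent control states, the distance equals the infimum
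of the bounds provable with price functions, as in the example. The third is
an \emph{abstraction} theorem. Up to $\eps$ in the rate and in the normalized
distance, only loops of a bounded length matter, and this length does not
depend on the number of components.

Together, these properties reduce the approximation of the distance to linear
programming. In general the algorithm needs an arbitrarily small slack in
$\eta$. It needs none if $\eta>0$ and the components may idle. For fixed
precision and strongly connected components of bounded size, it is polynomial
in the number of components. We also show that approximation cannot be
replaced by exact comparison, and that the slack cannot be removed at
$\eta=0$.

\mypara{Related work.}
Simulation distances, including a robustness distance, were defined for
finite systems in~\cite{CHR12} and for finite interfaces in~\cite{CCHR12}.
For channels that lose messages at will, reachability is
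decidable~\cite{AJ93} but not primitive recursive~\cite{Sch02}, and recurrent
reachability is undecidable~\cite{AJ96}. Unrestricted insertions are studied
in~\cite{CFP96} and, with emptiness tests, in~\cite{BMOSW08}. When messages
are lost at random, probabilities of $\omega$-regular properties can be
approximated~\cite{Rab03}. A recent tool analyzes finite-state models with a
fixed limit on the number of faults~\cite{GHN26}. We know of no earlier
algorithm for unbounded channels under an adversarial fault \emph{rate}.
Linear programs over the loops of the components have been used as incomplete
tests that count messages~\cite{LMW04}. Our programs keep whole words, and
they converge to the true value.

Fischer, Magniez and de Rougemont~\cite{FMR10} approximate languages by
statistics of short factors. They use the edit distance \emph{with moves}, in
which reordering is cheap by definition. Our edit distance has no moves.
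Approximate problems for transducers under a bounded, rather than normalized,
edit distance are studied in~\cite{FJMS25}. Two of our tools adapt known
ideas. Lemma~\ref{lem:word} is a finite version of the nested matching
argument from the theory of loosely Bernoulli systems~\cite{Fel76,ORW82}. The
choice of scale in Theorem~\ref{thm:abs} is the usual mean-square increment
argument, as in the regularity lemma for words~\cite{APP13}.

\section{Distances over Faulty Channels}

\subsection{Networks of Interfaces}

A \emph{broadcast interface automaton} (BIA)~\cite{CCHR12} is a finite
transition system whose actions are divided into inputs and outputs, with at
most one transition for each state and input. A \emph{network} $G$ consists
of BIAs $G_1,\dots,G_p$ with disjoint sets of actions, and a finite set $C$
of channels. Each channel $c$ has a finite message alphabet $\Sigma_c$, one
sending component and one receiving component, which may coincide. The two
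ends of a channel are its \emph{ports}.

Besides its action, a transition may carry at most one operation at each port
of its component. The operation $c?m$ removes the message $m$ from the head
of $c$, and is enabled only if $m$ is there. The operation $c!m$ appends $m$
to $c$. Receives are executed before sends, and input transitions carry no
receives. In a \emph{step}, one component takes an enabled transition. A
\emph{fault} inserts or deletes one message, anywhere in any channel. A
corrupted message thus counts as two faults.

A \emph{run} starts in the initial states with empty channels. It consists of
infinitely many steps, each preceded by finitely many faults. Let $f_N$ be
the number of faults before step $N$, and let $b_N$ be the number of messages
in the channels after that step. The \emph{fault rate} of the run is
$\limsup_N (f_N+b_N)/N$.

\subsection{Quantitative Simulation Games}

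A \emph{specification} is an interleaving $F=F_1\parallel\dots\parallel F_p$,
where the BIA $F_i$ has the same actions as $G_i$. Components that are
constrained by a joint specification can first be merged into one, since a
component may send messages to itself.

An \emph{output error model} $M_O$ assigns to each pair $(\sigma,\sigma')$ of
outputs of one component a penalty in $\mathbb N\cup\{\bot\}$, with
$M_O(\sigma,\sigma)=0$. If the penalty is not $\bot$, every
$\sigma$-transition of $F_i$ may also be used as a $\sigma'$-transition at
that penalty. The resulting weighted system is $F_i\otimes M_O$. Throughout
the paper we make the following assumption.
\begin{quote}
There are no input errors, and each $F_i\otimes M_O$ has at most one
successor for each state and action.
\end{quote}

In each round of the game of~\cite{CCHR12}, Player~1 chooses an input
transition of $F$ or an output transition of $G$. Player~2 answers with the
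same action in $G$ or in $F\otimes M_O$, respectively, and pays the penalty.
If she has no answer, the play enters an error state, where she pays the
largest penalty in every round. We additionally let Player~1 inject faults.
The \emph{distance at rate $\eta$}, written $D(\eta)$, is the supremum of the
limit-average penalty per round over the plays with fault rate at most
$\eta$. It is $0$ if there is no such play.

\mypara{Channel graphs.}
Under our assumption Player~2 has at most one answer in each round. The game
on component $i$ is therefore described by a finite directed multigraph
$H_i$, its \emph{channel graph}. The vertices are the pairs of states of
$F_i$ and $G_i$, and an error vertex. An edge $e$ is a round. It carries the
channel operations of that round, and its weight $w(e)$ is the penalty. The
error vertex has a self-loop with the largest penalty and no operations. We
keep only the vertices reachable from the initial vertex when operations are
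ignored. Runs of $H_1,\dots,H_p$ are defined as for networks. If $w_N$ is the
weight of the first $N$ steps, then
\[
 D(\eta)=\sup\Big(\{0\}\cup\big\{\liminf_N w_N/N \;:\;
 \text{runs with fault rate at most }\eta\big\}\Big).
\]

Conversely, any graphs with channel operations and weights in $\mathbb N$
arise in this way. Label the edges of weight $j$ by an output $o_j$, let
$F_i$ consist of one state with an $o_0$-loop, and put $M_O(o_0,o_j)=j$. From
now on we work with channel graphs. Let $n\ge2$ bound the number of vertices
and the number of edges of each $H_i$. Let $q\ge1$ bound the number of ports
of each component, and let $W\ge1$ bound the weights. We say that the
components \emph{may idle} if every vertex has a self-loop without operations.

\subsection{Tours}

A \emph{mode} is a tuple $v=(v_1,\dots,v_p)$, where $v_i$ is a vertex of
$H_i$. A run \emph{has mode $v$} if its tuple of current vertices equals $v$
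infinitely often. Let $D_v(\eta)$ be the supremum of $\liminf_N w_N/N$ over
the runs with mode $v$ and fault rate at most $\eta$, with
$\sup\emptyset=-\infty$. Every run has a mode, so
\begin{equation}\label{eq:modes}
 D(\eta)=\max\{0,\max_v D_v(\eta)\}.
\end{equation}

Let $\ed(y,y')$ be the least number of insertions and deletions that turn the
word $y$ into $y'$. It equals $|y|+|y'|-2|z|$ for a longest common
subsequence $z$, and it satisfies
$\ed(y_1y_2,y_1'y_2')\le\ed(y_1,y_1')+\ed(y_2,y_2')$.

For a finite sequence $X$ of edges, let $|X|$ be its length and $w(X)$ its
weight. Let $s_c(X)$ and $r_c(X)$ be the words that it sends and receives on
$c$. Its \emph{defect} is
\[
 \varphi(X)=\sum_{c\in C}\ed\big(s_c(X),r_c(X)\big).
\]
A \emph{tour} at $v$ is a nonempty finite sequence of edges whose restriction
to each $H_i$ is a closed walk at $v_i$, possibly empty. A \emph{loop} is a
tour that uses only one component. Neither notion requires the receives to be
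enabled. Let $K_v\subseteq\mathbb R^2$ be the closure of
\[
 \{(\eta,a):\ \varphi(X)\le\eta|X|\text{ and }w(X)\ge a|X|
 \text{ for some tour $X$ at $v$}\}.
\]

\begin{lemma}\label{lem:tours}
$D_v(\eta)\ge a$ if and only if $(\eta,a)\in K_v$.
\end{lemma}

\begin{proof}
Consider a run with mode $v$ and fault rate at most $\eta$. For a channel
$c$, look at the word received so far followed by the current contents. A
receive leaves this word unchanged, a send appends the sent letter, and a
fault performs one edit. Hence the first $N$ steps have defect at most
$f_N+b_N$. The steps between the first visit to $v$ and a later visit form a
tour. Dropping the fixed initial segment changes length, weight and defect by
$O(1)$. Thus $(\eta,\liminf_N w_N/N)\in K_v$. As $K_v$ is closed, and closed
under decreasing $a$, one direction follows.

For the converse, take tours $X_j$ with $\limsup_j\varphi(X_j)/|X_j|\le\eta$
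and $\liminf_j w(X_j)/|X_j|\ge a$. First reach $v$, inserting each required
message at the head of its channel. Then, in phase $j=1,2,\dots$, execute
$X_j$ exactly $R_j=j(|X_1|+\dots+|X_{j+1}|)$ times. Before each execution,
use faults to set the contents of every channel $c$ to $r_c(X_j)$. The tour
is then enabled, and it leaves $s_c(X_j)$ in $c$.

Between two executions in phase $j$ we need $\varphi(X_j)$ faults. Between
phases $j$ and $j+1$ we need at most $q(|X_j|+|X_{j+1}|)$. The backlog in
phase $j$ is at most $q|X_j|$. At a step $N$ of phase $j+1$ we have
$N\ge R_j$. So the backlog, the unfinished execution and all changes of phase
contribute $O(N/j)$. The run has fault rate at most $\eta$ and value at
least $a$.
\end{proof}

\begin{remark}\label{rem:scc}
The run just constructed has $b_N=o(N)$. So $D$ is unchanged if we allow only
runs with sublinear backlog and count only actual faults. Moreover, $K_v$
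depends only on the strongly connected components of $v_1,\dots,v_p$. Indeed,
$\varphi(X^R)\le R\varphi(X)$, and moving the base point of the tour $X^R$
adds $O(1)$ edges.
\end{remark}

\subsection{Complexity}

The following is our main result. It is proved in Section~\ref{sec:abs}.

\begin{theorem}\label{thm:main}
There is an algorithm that, given channel graphs $H_1,\dots,H_p$ and
rationals $\eta\ge0$ and $0<\eps\le1$, computes a rational $a$ with
\[
 D(\eta)-\eps W\ \le\ a\ \le\ D(\eta+\eps).
\]
\begin{enumerate}
\item Its running time is doubly exponential in the input size and $1/\eps$.
It is polynomial if $n$, $q$ and $\eps$ are fixed and every $H_i$ is strongly
connected.
\item If the components may idle and $\eta>0$, then
$|a-D(\eta)|\le\eps W\max\{1,1/\eta\}$.
\item With or without idling, $D$ has at most $n^p$ points of discontinuity.
At every other rational $\eta>0$, the number $D(\eta)$ can be computed to any
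precision.
\end{enumerate}
\end{theorem}

\section{Properties of the Distance}

In this section we prove the reordering, composition and abstraction
theorems, and then show where computability ends. Unless stated otherwise,
tours and loops are taken at a fixed mode $v$.

\subsection{Reordering}

We first relax the order of delivery. A \emph{mixture} $\mu$ assigns
nonnegative real multiplicities, not all zero, to finitely many loops. Put
$|\mu|=\sum_x\mu(x)|x|$ and $w(\mu)=\sum_x\mu(x)w(x)$. For a channel $c$, let
$\psi_c(\mu)$ be the least cost of transporting the sent words to the
received words. That is, $\psi_c(\mu)$ is the minimum of
$\sum_{y,y'}\pi(y,y')\,\ed(y,y')$ over all $\pi\ge0$ such that
\begin{equation}\label{eq:transport}
 \sum_{y'}\pi(y,y')=\sum_{x:\,s_c(x)=y}\mu(x),\qquad
 \sum_{y}\pi(y,y')=\sum_{x:\,r_c(x)=y'}\mu(x).
\end{equation}
The empty word is treated like any other, so both sides have the same total
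mass. Put $\psi(\mu)=\sum_c\psi_c(\mu)$.

A \emph{price function} for $c$ is a map $g_c:\Sigma_c^*\to\mathbb R$ that
vanishes on the empty word and satisfies $|g_c(y)-g_c(y')|\le\ed(y,y')$. For
a family $g=(g_c)_{c\in C}$ and a sequence $X$ of edges, put
\[
 \Delta_g(X)=\sum_{c\in C}\big(g_c(r_c(X))-g_c(s_c(X))\big).
\]
The Kantorovich--Rubinstein theorem~\cite{Vil03} states that the least cost
of transport between two finitely supported measures of equal mass on a
metric space is the largest difference of their integrals over $1$-Lipschitz
functions. Applied to each channel, it gives
\begin{equation}\label{eq:KR}
 \psi(\mu)=\max_g\sum_x\mu(x)\Delta_g(x).
\end{equation}
In particular, $\psi$ is convex and positively homogeneous, and it is
continuous on the mixtures of any fixed finite set of loops.

In a mixture, each channel matches senders to receivers by its own
permutation. A tour has to serve all channels with one order. The next lemma
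provides that order. Permutations act on words letter by letter.

\begin{lemma}\label{lem:word}
For all $m\ge1$ and $\delta>0$ there is a nonempty word $u$ over
$\{1,\dots,m\}$ in which all letters occur equally often and such that
$\ed(u,\sigma u)\le\delta|u|$ for every permutation $\sigma$ of the letters.
\end{lemma}

\begin{proof}
Let $\tau_1,\dots,\tau_M$ be all $M=m!$ permutations, and let
$R\ge 4M/\delta$ be an integer. Let $u_0$ be a single letter and put
\[
 u_{i+1}=\big((\tau_1u_i)(\tau_2u_i)\cdots(\tau_Mu_i)\big)^R,\qquad
 e_i=\max_\sigma\frac{\ed(u_i,\sigma u_i)}{|u_i|}.
\]
For $i\ge1$, all letters occur equally often in $u_i$. Permutations preserve
$\ed$, so any two words $\tau u_i$ and $\tau'u_i$ are at distance at most
$e_i|u_i|$.

Fix $\sigma$. Both $u_{i+1}$ and $\sigma u_{i+1}$ consist of $RM$ blocks of
the form $\tau u_i$. Let $\sigma\tau_1=\tau_{1+h}$ with $0\le h<M$. Delete
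the first $h$ blocks of $u_{i+1}$ and the last $h$ blocks of
$\sigma u_{i+1}$, and pair the remaining blocks in order. The $R$ pairs in
positions $1,1+M,\dots,1+(R-1)M$ consist of equal blocks. There are at most
$R(M-1)$ other pairs. Therefore
\[
 \ed(u_{i+1},\sigma u_{i+1})\le 2M|u_i|+R(M-1)e_i|u_i|,
\]
which gives $e_{i+1}\le 2/R+(1-1/M)e_i$. Since $e_0\le2$, we obtain
$e_i\le 2M/R+2(1-1/M)^i$. This is at most $\delta$ for large $i$.
\end{proof}

\begin{theorem}\label{thm:reorder}
Every mixture $\mu$ satisfies $D_v(\psi(\mu)/|\mu|)\ge w(\mu)/|\mu|$.
Moreover, $K_v$ is convex, so $D_v$ is concave.
\end{theorem}

\begin{proof}
We show that $(\psi(\mu)/|\mu|,\,w(\mu)/|\mu|)\in K_v$. By continuity and
homogeneity we may assume that $\mu$ is integral. List its loops, with
multiplicity, as $x_1,\dots,x_m$, and let $\ell$ be their largest length. A
transportation problem with integral data has an integral optimum. So for
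each channel $c$ there is a permutation $\sigma_c$ with
\[
 \sum_{j=1}^m\ed\big(s_c(x_j),r_c(x_{\sigma_c(j)})\big)=\psi_c(\mu).
\]
For a word $u$ over $\{1,\dots,m\}$, let $X(u)$ be the tour obtained by
replacing each letter $j$ by $x_j$. Take $u$ from Lemma~\ref{lem:word}, and
let each letter occur $h$ times in it. Comparing the two sides loop by loop,
we get
\[
 \ed\big(s_c(X(u)),r_c(X(\sigma_cu))\big)\le h\,\psi_c(\mu).
\]
Inserting or deleting one letter of $u$ changes $r_c(X(u))$ by at most $\ell$
edits, so
\[
 \ed\big(r_c(X(\sigma_cu)),r_c(X(u))\big)\le\ell\,\delta\,mh .
\]
Thus $X(u)$ has length $h|\mu|$, weight $h\,w(\mu)$, and defect at most
$h(\psi(\mu)+|C|\ell m\delta)$. Letting $\delta\to0$ proves the first claim.

Let $K'$ be the set of pairs $(\eta,a)$ such that some mixture has $|\mu|=1$,
$\psi(\mu)\le\eta$ and $w(\mu)\ge a$. This set is convex, and we have just
shown that $K'\subseteq K_v$. Conversely, split a tour $X$ into its nonempty
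restrictions $x_i$ to the components. Each channel has one sender and one
receiver, so for every $g$
\begin{equation}\label{eq:split}
 \sum_i\Delta_g(x_i)=\Delta_g(X)\le\varphi(X).
\end{equation}
Give each $x_i$ multiplicity $1/|X|$. By~\eqref{eq:KR}, this mixture shows
that $(\varphi(X)/|X|,\,w(X)/|X|)\in K'$. Hence $K_v$ is the closure of $K'$,
and is convex.
\end{proof}

\subsection{Composition}

A \emph{contract} for the mode $v$ consists of reals $\lambda$ and
$\kappa\ge0$ and a family $g$ of price functions such that every loop $x$
satisfies
\begin{equation}\label{eq:contract}
 w(x)\le\lambda|x|+\kappa\,\Delta_g(x).
\end{equation}
Think of $g_c(y)$ as the damage carried by the word $y$. Beyond an allowance
of $\lambda$ per step, a component may incur penalties or pass on damage only
to the extent that it has received damage. Each instance
of~\eqref{eq:contract} involves one component and the price functions on its
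own ports.

\begin{theorem}\label{thm:comp}
For every mode $v$ and every $\eta\ge0$,
\[
 D_v(\eta)=\inf\{\lambda+\kappa\eta:\ (\lambda,\kappa,g)
 \text{ is a contract for }v\}.
\]
\end{theorem}

\begin{proof}
We prove the two inequalities separately.

\mypara{Soundness.}
Sum~\eqref{eq:contract} over the nonempty restrictions of a tour $X$.
By~\eqref{eq:split} we get $w(X)\le\lambda|X|+\kappa\varphi(X)$. So
$a\le\lambda+\kappa\eta$ for all $(\eta,a)\in K_v$, and
Lemma~\ref{lem:tours} applies.

\mypara{Completeness.}
If there are no loops, both sides are $-\infty$. Otherwise
$0\le D_v(t)\le W$ for all $t\ge q$. The function $D_v$ is concave, bounded
above, and upper semicontinuous because $K_v$ is closed. Such a function is
the pointwise infimum of its affine majorants~\cite[Theorem~12.1]{Roc70}. Let
$t\mapsto\lambda+\kappa t$ be one of them. It is nonnegative for large $t$,
so $\kappa\ge0$. It remains to find $g$ such that $(\lambda,\kappa,g)$ is a
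contract.

By Theorem~\ref{thm:reorder}, every mixture satisfies
$w(\mu)\le\lambda|\mu|+\kappa\psi(\mu)$. Let $\mathcal B$ be a finite
nonempty set of loops. By~\eqref{eq:KR},
\[
 \max_\mu\ \min_g\ \sum_{x\in\mathcal B}\mu(x)
 \big(w(x)-\lambda|x|-\kappa\Delta_g(x)\big)\le0,
\]
where $\mu$ ranges over the probability vectors on $\mathcal B$. The families
$g$ form a convex set. It is compact under pointwise convergence, because
$|g_c(y)|\le|y|$. The sum is affine in each of $\mu$ and $g$, and involves
finitely many values of $g$. By the minimax theorem, a single $g$
satisfies~\eqref{eq:contract} for all $x\in\mathcal B$. Each instance
of~\eqref{eq:contract} is a closed condition on $g$. By compactness, some $g$
satisfies all of them.
\end{proof}

\subsection{Abstraction}\label{sec:abs}

For $L\ge1$, let $P_{v,L}(\eta)$ be the maximum of $w(\mu)$ over the mixtures
of loops of length at most $L$ with $|\mu|=1$ and $\psi(\mu)\le\eta$. It is
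$-\infty$ if there is no such mixture. By~\eqref{eq:transport}, this is a
finite linear program.

To compare $P_{v,L}$ with $D_v$, we cut a long tour into short windows. The
obstacle is that the sender and the receiver of a channel handle the same
messages at different, and varying, speeds. Windows of one fixed length then
cut the two copies of the message stream into words of different lengths. We
therefore draw the length of a window from a log-uniform distribution, which
is almost invariant under a change of speed. The following lemma makes this
precise.

Fix integers $k,B\ge1$ and put $B'=k^22^kB$. Let $\ell=kB\,2^{\theta}$, where
$\theta$ is uniform in $[0,k]$. Thus $kB\le\ell\le B'/k$. We write $\Exp$ for
the expectation over $\ell$. For real $t\ge0$, the \emph{window} $I(t,\ell)$
consists of the positions $\lfloor t\rfloor,\dots,\lfloor t+\ell\rfloor-1$.

Let $N$ be a multiple of $B'$. Suppose that some of the positions
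$0,\dots,N-1$ are \emph{marked}, each with one letter, and that these letters
spell the word $z$. Extend the marking with period $N$. Let $z(t,\ell)$ be
the word spelled by the marks in $I(t,\ell)$. For $t\in[jB,(j+1)B)$, let
$\rho_B(t)$ be the fraction of marked positions in this interval. Define
$\rho_{B'}$ in the same way.

\begin{lemma}\label{lem:clock}
For every price function $g$ there is a number $\Gamma$, depending only on
$g$, $z$, $k$ and $B$, such that every marking as above that spells $z$
satisfies
\[
 \left|\,\Exp\,\frac1\ell\int_0^N g(z(t,\ell))\,dt-\Gamma\,\right|
 \le 2\int_0^N|\rho_B-\rho_{B'}|+\frac{5N}{k}.
\]
\end{lemma}

\begin{proof}
If $z$ is empty, take $\Gamma=0$. Otherwise let $z[i,j)$ be the factor of
$zzz\cdots$ in positions $i,\dots,j-1$. For reals $0\le u\le u'$ put
\[
 \gamma(u,u')=\int_0^1
 g\big(z[\lfloor u+\xi\rfloor,\lfloor u'+\xi\rfloor)\big)\,d\xi .
\]
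At integers, $\gamma(i,j)=g(z[i,j))$. Moving an endpoint of a factor by one
position is one edit, so
\[
 |\gamma(u_1,u_1')-\gamma(u_2,u_2')|\le|u_1-u_2|+|u_1'-u_2'|.
\]
Also $\gamma(u,u)=0$. Hence $\beta(u,m)=\gamma(u,u+m)/m$ lies in $[-1,1]$ for
$m>0$. Put $\beta(u,0)=0$, and define
\[
 \Gamma=\Exp\int_0^{|z|}\beta(u,\ell)\,du .
\]

Let $\alpha(t)=\int_0^t\rho_B$. At multiples of $B$ this is the number of
marks before position $t$. For every $t$, it differs by at most $B$ from the
number of marks before position $\lfloor t\rfloor$. Fix an interval
$J=[jB',(j+1)B')$ in $[0,N)$. Let $\rho$ be the value of $\rho_{B'}$ on $J$,
and let $E_J=\int_J|\rho_B-\rho|$. We transform the integral over $J$ in
three steps.

\smallskip\noindent(a) For all $t$ and $\ell$, the Lipschitz bound on
$\gamma$ gives
\[
 \big|g(z(t,\ell))-\gamma(\alpha(t),\alpha(t)+\rho\ell)\big|
 \le 2B+\int_t^{t+\ell}|\rho_B-\rho| .
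\]
Divide by $\ell$ and integrate over $t\in J$. The inner integrals extend at
most $\ell$ beyond $J$, and their integrand is at most $1$. Therefore
\[
 \left|\frac1\ell\int_J g(z(t,\ell))\,dt-
 \int_J\rho\,\beta(\alpha(t),\rho\ell)\,dt\right|
 \le\frac{2BB'}{\ell}+E_J+\ell\le E_J+\frac{3B'}{k}.
\]

\noindent(b) Replace the factor $\rho$ in front of $\beta$ by
$\rho_B(t)=\alpha'(t)$. This changes the second integral by at most $E_J$.
The substitution $u=\alpha(t)$ turns the result into
$\int_{\alpha(J)}\beta(u,\rho\ell)\,du$.

\smallskip\noindent(c) The interval $\alpha(J)$ has length $\rho B'$. If
$\rho>0$, multiplying $\ell$ by $\rho$ shifts $\theta$ by $\log_2\rho$. Hence
\[
 |\Exp\,\beta(u,\rho\ell)-\Exp\,\beta(u,\ell)|\le\frac{2\log_2(1/\rho)}{k}.
\]
As $\rho\log_2(1/\rho)\le1$, replacing $\rho\ell$ by $\ell$ changes the
expected integral by at most $2B'/k$. If $\rho=0$, both integrals vanish.

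\smallskip
The total error on $J$ is at most $2E_J+5B'/k$. The intervals $\alpha(J)$
partition $[0,|z|]$ up to endpoints, so summing over $J$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:abs}
Let $0<\eps\le1$, $k=\lceil10q/\eps\rceil$ and $L=n\,(k^22^k)^{k^2}$. For
every mode $v$ and every $\eta\ge0$,
\[
 P_{v,L}(\eta)\ \le\ D_v(\eta)\ \le\ P_{v,L}(\eta+\eps)+\eps W .
\]
\end{theorem}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:reorder}. For the second,
assume $D_v(\eta)>-\infty$. By Lemma~\ref{lem:tours} there is a tour $X$, of
length $N$, with
\begin{equation}\label{eq:X}
 \varphi(X)\le(\eta+\eps/10)N,\qquad w(X)\ge(D_v(\eta)-\eps W/2)N .
\end{equation}
These bounds are preserved when $X$ is replaced by $X^L$. So we may assume
that the restriction $x_i$ of $X$ to each component has a length $N_i$
divisible by $L$. Components with $N_i=0$ contribute nothing below.

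\mypara{Marking.}
For each channel $c$ fix a longest common subsequence $z_c$ of $s_c(X)$ and
$r_c(X)$, and an occurrence of it in each of the two words. In the walk of
the sender, mark the steps that send these letters. In the walk of the
receiver, mark the steps that receive them. We obtain one marking for each
port, and both markings of $c$ spell $z_c$. The total number of unmarked
operations is $\varphi(X)$.

\mypara{Choice of scale.}
Let $B_j=n(k^22^k)^j$ for $0\le j\le k^2$. All these numbers divide $L$.
Consider a port of component $i$. The functions $\rho_{B_j}$ are the averages
of one function with values in $\{0,1\}$ over nested partitions of $[0,N_i)$.
Their successive differences are therefore orthogonal in $L^2[0,N_i)$, and
the squared norms of these differences sum to at most $N_i$. By the
Cauchy--Schwarz inequality,
\[
 \sum_{j<k^2}\int_0^{N_i}|\rho_{B_j}-\rho_{B_{j+1}}|\le kN_i .
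\]
The sum over all ports is at most $kqN$. Hence for some $j<k^2$ the $j$-th
terms of all ports add up to at most $qN/k$. Put $B=B_j$, so that
$B'=B_{j+1}$. The error bounds of Lemma~\ref{lem:clock}, summed over all
ports, are then at most $7qN/k$.

\mypara{Windows.}
Define a measure $\nu$ on finite walks as follows. For each component $i$,
draw $\ell$, and take the windows $I(t,\ell)$ of $x_ix_i\cdots$ for
$t\in[0,N_i)$, with measure $dt/\ell$. A position $h$ lies in $I(t,\ell)$
exactly when $h+1-\ell\le t<h+1$. So, modulo $N_i$, every step of $x_i$ is
covered with total mass $1$. It follows that
\[
 \int|I|\,d\nu=N,\qquad \int w(I)\,d\nu=w(X).
\]
Since $\ell\ge kn$, the total mass of $\nu$ is at most $N/(kn)$.

Let $g$ be any family of price functions. Erasing the unmarked operations
from all windows changes $\int\Delta_g(I)\,d\nu$ by at most $\varphi(X)$.
After the erasure, Lemma~\ref{lem:clock} applies to every port. The two ports
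of a channel $c$ have the same $g_c$, $z_c$, $k$ and $B$, and hence the same
$\Gamma$. They occur in $\Delta_g$ with opposite signs. Therefore
\[
 \int\Delta_g(I)\,d\nu\le\varphi(X)+7qN/k .
\]

\mypara{Closing the windows.}
A window of component $i$ lies on a closed walk through $v_i$. Extend it to a
loop by a shortest path from $v_i$ and a shortest path back to $v_i$. This
adds at most $2n$ edges, does not decrease the weight, and changes $\Delta_g$
by at most $2nq$. The loop has length at most $B'/k+1+2n\le B'\le L$. Let
$\mu$ be the image of $\nu$ under this extension. It does not depend on $g$,
so~\eqref{eq:KR} gives
\[
 N\le|\mu|\le(1+2/k)N,\qquad w(\mu)\ge w(X),\qquad
 \psi(\mu)\le\varphi(X)+9qN/k .
\]
With~\eqref{eq:X} and the choice of $k$, we obtain
$\psi(\mu)/|\mu|\le\eta+\eps$ and
\[
 w(\mu)/|\mu|\ge w(X)/N-2W/k\ge D_v(\eta)-\eps W.
\]
The mixture $\mu/|\mu|$ proves the claim.
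\end{proof}

In particular, contracts have a finite approximate check.
If~\eqref{eq:contract} holds for the loops of length at most $L$, then
$P_{v,L}(\eta+\eps)\le\lambda+\kappa(\eta+\eps)$ by~\eqref{eq:KR}. Hence
$D_v(\eta)\le\lambda+\kappa\eta+\eps(\kappa+W)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Output $a=\max\{0,\max_vP_{v,L}(\eta+\eps)\}$. The bounds on $a$ follow
from~\eqref{eq:modes} and Theorem~\ref{thm:abs}.

(1) There are at most $n^p$ modes. Each has at most $p\,n^{L+1}$ loops of
length at most $L$, where $L=n\,2^{O((q/\eps)^3)}$. The size of each linear
program is polynomial in this number and in the input size. If all $H_i$ are
strongly connected, then $D_v$ is the same for all $v$ by
Remark~\ref{rem:scc}, and it suffices to use one mode.

(2) Idling gives $D_v(0)\ge0$ for every $v$. By concavity,
\[
 D_v(\eta+\eps)\le(1+\eps/\eta)D_v(\eta)\le D_v(\eta)+\eps W/\eta.
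\]

(3) Each $D_v$ is nondecreasing, concave and upper semicontinuous, and is
nonnegative where it is finite. So either it is $-\infty$ everywhere, or
there is $\eta_v$ such that it is $-\infty$ below $\eta_v$ and continuous on
$[\eta_v,\infty)$. Only the points $\eta_v$ can be discontinuities of $D$.
For $\eps\le\eta$, run the algorithm at $\eta-\eps$ and at $\eta$, with
outputs $a^-$ and $a^+$. Then $a^-\le D(\eta)\le a^++\eps W$. This interval
has length at most $D(\eta+\eps)-D(\eta-\eps)+2\eps W$. At a point of
continuity, halve $\eps$ until the interval is short enough.
\end{proof}

The same argument solves an approximate version of Post's correspondence
problem, with any number of simultaneous equations.

\begin{corollary}
Given morphisms $h_1,h_1',\dots,h_r,h_r':A^*\to\Sigma^*$ between free monoids
over finite nonempty alphabets, one can compute to any precision the number
\[
 \inf_{u\in A^+}\ \frac1{|u|}\sum_{c=1}^r\ed\big(h_c(u),h'_c(u)\big).
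\]
\end{corollary}

\begin{proof}
Let $m\ge1$ bound the lengths of the images of letters. Build one component
with $r$ channels and a vertex $v$. For each letter $b\in A$, attach to $v$ a
cycle of length $m$ that sends $h_c(b)$ and receives $h'_c(b)$ on each
channel $c$. Tours at $v$ correspond to nonempty words, so the number in
question is $m\eta_v$, where $\eta_v=\inf_X\varphi(X)/|X|$. By
Lemma~\ref{lem:tours} and Theorem~\ref{thm:abs}, the least $\eta$ with
$P_{v,L}(\eta)>-\infty$ lies in $[\eta_v,\eta_v+\eps]$. This least value is
computed by a linear program.
\end{proof}

\subsection{Undecidability}

Faults do not remove the computational power of the channels altogether.

\begin{theorem}\label{thm:undec}
Consider networks with one component that may idle, two channels, and weights
in $\{0,1\}$.
\begin{enumerate}
\item No algorithm distinguishes $D(0)=0$ from $D(0)=1$.
\item For every fixed rational $0<\eta\le1$, it is undecidable whether
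$D(\eta)\ge\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
It is undecidable whether a finite set of Wang tiles tiles the
plane~\cite{Ber66}. By compactness, it does so exactly when it tiles every
finite square.

(1) Take as vertices the colors of the west and east sides. Each tile gives
an edge of weight $1$ from its west color to its east color. This edge
receives the south color from a channel $c$ and sends the north color on $c$.
From every vertex to every vertex add a \emph{jump} of weight $0$, which
receives the message $\#$ from a channel $c'$. Nothing is ever sent on $c'$.
Finally, add idle self-loops of weight $0$.

Suppose that the plane can be tiled. Read a tiled $m\times m$ square row by
row from the bottom, with a jump before each row and one at the end. This
tour has length $m^2+m+1$, weight $m^2$, and defect at most $3m+1$. Hence
$D(0)=1$.

Now suppose that some $m\times m$ square cannot be tiled. Let $X$ be a tour
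with tile edges $t_1,\dots,t_T$ and $J$ jumps. A longest common subsequence
of $s_c(X)$ and $r_c(X)$ gives a strictly increasing partial map $f$ on
$\{1,\dots,T\}$ such that the north color of $t_i$ is the south color of
$t_{f(i)}$. If $f$ is undefined at $U$ points, then $\varphi(X)=2U+J$. Call
$i$ \emph{good} if $i<T$, there is no jump between $t_i$ and $t_{i+1}$, and
$f(i+1)=f(i)+1$ with both sides defined. At most
$1+J+3U\le1+2\varphi(X)$ indices are not good.

Fix $i$, and consider those indices $f^b(i+a)$, $0\le a,b<m$, that are
defined. If all of them were good, then by induction all $m^2$ would be
defined, with $f^b(i+a)=f^b(i)+a$. Their tiles would form a tiled
$m\times m$ square. So one of them is not good. Each map $i\mapsto f^b(i+a)$
is injective, and hence $T\le m^2(1+2\varphi(X))$. Applying this to large
powers of $X$ gives $T\le2m^2\varphi(X)$. Hence $D(0)=0$.

(2) Let every tile edge also receive $\#$ from $c'$. This adds $T$ to the
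defect of a tour. If the plane can be tiled, then $D_v(1)=1$ and
$D_v(0)\ge0$, so $D(\eta)\ge\eta$ by concavity. Otherwise the new defect
$\varphi'$ satisfies $T\le2m^2(\varphi'-T)$, and so
$D(\eta)\le\frac{2m^2}{2m^2+1}\,\eta<\eta$.
\end{proof}

\section{Case Studies}

The first case study applies the composition rule to a pipeline of any
length. The second shows how much the reordering theorem depends on
insertions and deletions.

\subsection{A Chain of Relays}

We return to the example from the introduction. The sender alternates between
sending $0$ and sending $1$. Each relay receives a bit and forwards it in the
same step. The receiver remembers the last bit, initially $1$, and has
penalty $1$ when this bit is repeated. All channel graphs are strongly
connected, so it suffices to consider the initial mode.

On every channel, let $g_c(y)$ be the number of equal adjacent pairs in the
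word $1y$. Inserting one bit into $y$ changes this number by at most one, so
$g_c$ is a price function. The loops of the sender send the words $(01)^j$,
of price $0$. A loop of a relay sends what it receives. The weight of a loop
of the receiver is the price of the word it reads. Thus $(0,1,g)$ is a
contract, and $D(\eta)\le\eta$.

The tour that passes $01$ along the chain has defect $0$. The loop in which
the receiver reads a single $1$ has length, weight and defect $1$. By
concavity, $D(\eta)=\min\{\eta,1\}$ for any number of relays.

Prices that are linear in the message counts cannot prove this bound. With no
relays, the loop that sends $0101$ and the loop that receives $0011$ have the
same counts. Their total length is $8$ and their total weight is $2$, which
forces $\lambda\ge1/4$.

\subsection{Two Channels with Incompatible Orders}

Let $\sigma_1=(1\;2)$ and $\sigma_2=(2\;3)$ be permutations of $\{1,2,3\}$.
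Consider one component with one vertex, an idle loop of weight $0$, and
channels $c_1$ and $c_2$. For each letter $a$ there is an edge of weight $1$
that receives $a$ from both channels and sends $\sigma_j(a)$ on $c_j$, for
$j=1,2$.

Suppose first that $c_j$ is preloaded with $d_j\ge1$ messages, and that
faults can only alter messages in place. Let $a_t$ be the letter of the
$t$-th step that is not idle. The message sent on $c_j$ in this step is
received in step $t+d_j$. So two routes, with four messages in total, lead
from step $t$ to step $t+d_1+d_2$. If none of the four is altered, then
\[
 \sigma_2\sigma_1(a_t)=a_{t+d_1+d_2}=\sigma_1\sigma_2(a_t).
\]
This is false for every letter. Each message belongs to at most two such
quadruples. In the long run, the adversary therefore needs at least one
alteration for every two penalties, whatever the preloaded contents are.

Now allow insertions and deletions. The mixture that takes each of the three
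edges once sends and receives every letter once on each channel, so
$\psi=0$. By Theorem~\ref{thm:reorder}, $D(0)=1$. A vanishing rate of
insertions and deletions thus achieves what needs a rate of at least $1/2$
with alterations.

\section{Conclusion}

\mypara{Summary.}
We studied the distance from a specification to a network with unbounded
faulty FIFO channels, for output error models that keep the specification
deterministic. A vanishing rate of insertions and deletions suffices to
reconcile the delivery orders of all channels. As a consequence, local
contracts characterize the distance in each mode, and finite linear programs
approximate it, with no restriction on the topology. The approximation needs
an arbitrarily small slack in the fault rate, and none at positive rates when
the components may idle.

\mypara{Future work.}
Three questions remain open. First, with input errors or a nondeterministic
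specification, Player~2 has real choices. She can disturb the schedule of
Lemma~\ref{lem:word}, and our proofs do not cover this case. Second, we count
a linearly growing backlog as loss, and we do not know whether the distance
is approximable when the backlog is free. Third, our bound on the length of
loops is far too large for practice, and we have no matching lower bound.

\end{document}
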